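# A Short Proof of Nearly-Linear Time Recovery for Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the recovery theorem of Hegde, Indyk and Schmidt for the weighted graph model. Our algorithm alternates a gradient step with a single prize-collecting Steiner forest computation, and it stops when the forest becomes too large. It uses no head or tail projections, binary search, or boosting. We analyze the forest subroutine from scratch by tracking the budgets of its clusters. The sample complexity and the output model are those of the original theorem, and the graph term in the running time drops from $|E|\log^3 d$ to $|E|\log d$.

## 1. Introduction

The nonzero coefficients of a sparse signal often form a few connected regions of a known graph. Hegde et al. (2015) showed that such signals can be recovered from few linear observations in nearly-linear time. Their theorem covers tree sparsity, cluster sparsity and several other models at once.

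Its proof has three layers. The first is a fast algorithm for the prize-collecting Steiner forest (PCSF) problem. The second turns that algorithm into two approximate projections, called head and tail. The third boosts the head projection and passes both projections to a general recovery framework (Hegde et al., 2014). How much of this does the theorem need?

In this paper, we remove the second layer and replace the other two with short direct arguments. Section 2 states the results, and Sections 3 to 5 develop the algorithm. The supplementary material below contains all proofs. Apart from textbook data structures, the only result we cite in them is the standard singular value bound for Gaussian matrices.

**Basic notation.** We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean norm. The vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. In subscripts and set operations, a forest stands for its node set. Weights, costs and prizes extend to subgraphs by summation. A *$g$-forest* is a forest with at most $g$ trees. Running times count arithmetic operations, and $T_X\ge n+d$ bounds the time to multiply a vector by $X\in\mathbb R^{n\times d}$ or by $X^T$.

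**Sparsity models.** A model is a family of subsets of $[d]$. A vector is in the model if its support is contained in one of these subsets. A matrix $X$ has the *model-RIP* with constant $\delta$ if every vector $x$ in the model satisfies
$$(1-\delta)\|x\|^2\le\|Xx\|^2\le(1+\delta)\|x\|^2 .$$

## 2. Our contributions

We want to estimate $\beta\in\mathbb R^d$ from $y=X\beta+e$, where the noise $e\in\mathbb R^n$ is arbitrary.

### 2.1. Weighted graph model (WGM)

Let $G=([d],E)$ be a graph with $d\ge2$ and nonnegative integer edge weights $w$. Fix integers $1\le g\le s\le d$ and $B\ge0$.

**Definition 1.** *The $(G,s,g,B)$-WGM consists of the node sets of the $g$-forests $F\subseteq G$ with at most $s$ nodes and $w(F)\le B$.*

The original definition is written with equalities for $s$ and $g$. We read both as upper bounds, since otherwise the enlarged models in the recovery theorem can be empty.

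**Definition 2.** *The weight-degree $\rho(G)$ is the largest number of edges of equal weight that meet at one node.*

### 2.2. Recovery of vectors in the WGM

Let $g'=\max(g,2)$. Our main result gives the guarantee of Theorem 12 of Hegde et al. (2015).

**Theorem 3.** *Let $\beta$ be in the $(G,s,g,B)$-WGM, and let $X$ have the model-RIP for the $(G,2s,g',2B)$-WGM with $\delta=1/1000$. For every $e$ and every integer $t\ge1$, Algorithm 2 returns a vector $\widehat\beta$ in the $(G,5s,g,5B)$-WGM with*
$$\|\beta-\widehat\beta\|\le 2^{-t}\|\beta\|+180\|e\|$$
*in time $O\big(t\,(T_X+|E|\log d)\big)$.*

Thus $O(\log(\|\beta\|/\|e\|))$ iterations give error at most $181\|e\|$. Any larger $t$ works too, so the noise level need not be known.

The original statement assumes the RIP for $g$ components, and so does ours when $g\ge2$. For $g=1$ that assumption is insufficient for any algorithm. If $G$ consists of two disjoint copies of a graph, then $X=[\,I\;\;I\,]$ is an isometry on every connected support, yet it cannot distinguish a vector from its copy.

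The sample bound, Theorem 3 of Hegde et al. (2015), follows. As usual, logarithms inside $O(\cdot)$ are taken to be at least 1.

**Theorem 4.** *Let $X$ have i.i.d. $N(0,1/n)$ entries. Then*
$$n=O\Big(s\Big(\log\rho(G)+\log\frac Bs\Big)+g\log\frac dg\Big)\tag{1}$$
*rows suffice for the RIP hypothesis of Theorem 3 to hold with probability $1-\exp(-\Omega(n))$.*

### 2.3. Comparison to related work

Table 1 compares our proof with the original one. Later algorithms for the WGM keep the two projections (Chen & Zhou, 2016; Zhou et al., 2019). We bypass these projections and do not reprove their guarantees.

*Table 1. Ingredients of the two proofs.*

| Step | Hegde et al. (2015) | This paper |
|---|---|---|
| Forest guarantee | Primal-dual analysis with pruning | Two bounds on cluster budgets |
| Fast simulation | Dynamic edge splitting, integrality theorem | Eight fixed alarms per edge end |
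| Projections | Two binary searches, dense subtree extraction | None |
| Recovery | Boosting, approximate CoSaMP framework | One inequality, two cases |

The closest precedent for our outer loop is the work of Xu & Fan (2019) on gradient-sparse signals. They use an approximate proximal step that loses a factor only on the penalty, and they deduce both an error bound and a size bound from its guarantee. We apply this principle to forests. Their penalty follows a geometric schedule, and a suitable iterate must be selected. We tie the penalty to the residual, as StOMP does with its threshold (Donoho et al., 2012), and show that an oversized forest certifies success. The gradient step is that of iterative hard thresholding (Blumensath & Davies, 2009). Extending the RIP by splitting supports is also standard (Needell & Tropp, 2009).

Our subroutine is a variant of the moat growing of Goemans & Williamson (1995). The unrooted version and the choice of a best subtree are due to Johnson et al. (2000). Lemmas 6 and 7 take the place of the dual bound and the invariants of Feofiloff et al. (2010). Our alarms are a static form of the edge splitting of Cole et al. (2001). From Hegde et al. (2015) we take the rule of stopping at $g$ clusters, the edge costs (4), the idea of cutting a tour into windows, and the counting approach to Theorem 4.

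## 3. The prize-collecting Steiner forest problem

Give the edges of $G$ costs $c\ge0$ and the nodes prizes $\pi\ge0$. The *profit* of a forest $F$ is $\pi(F)-c(F)$.

**Theorem 5.** *In time $O(d+|E|\log d)$ one can find a $g$-forest $F\subseteq G$ such that every $g$-forest $F'\subseteq G$ satisfies*
$$\pi(F)-c(F)\ \ge\ \pi(F')-\tfrac94\,c(F').\tag{2}$$

The original algorithm has the factor 2 in place of $9/4$. Recovery in the $(G,5s,g,5B)$-WGM only requires a factor below $5/2$, and this slack lets us set all edge alarms in advance.

### 3.1. Growing clusters with alarms

The algorithm maintains a partition of the nodes into *clusters*, each active or inactive. A cluster $C$ has a *budget* $f(C)\ge0$. A node $v$ has a *clock* $a(v)$, which shows the time $v$ has spent in active clusters.

> **Algorithm 1** FOREST$(G,c,\pi,g)$
>
> 1. At time $\tau=0$, make each node $v$ an active cluster with budget $\pi(v)$. For each edge $uv$, set eight alarms on the clock of $u$ and eight on the clock of $v$, at the readings $j\,c(uv)/4$ for $j=1,\dots,8$.
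> 2. As time passes, every active cluster spends its budget at rate 1. Time stands still while one of the following events is available. Process events one at a time, in any order, and stop as soon as only $g$ clusters are active.
>    - **Deactivation.** An active cluster with budget 0 becomes inactive.
>    - **Alarm.** A due alarm in an active cluster rings and is removed. If it is the eighth alarm of its edge $uv$ to ring, counting both ends, and $u,v$ lie in different clusters, then *buy* $uv$ and merge these clusters. The union is active, and its budget is the sum of the two budgets.
> 3. The bought edges form a spanning tree of each cluster. Return a most profitable subtree from each of the $g$ active clusters.

An event never increases the number of active clusters, and it lowers this number by at most one. Budgets are finite, so the process stops with exactly $g$ active clusters after at most $d+16|E|$ events.

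We compare both sides of (2) with the final value of
$$\Phi=g\tau+\sum_C f(C).$$

**Lemma 6.** *Every $g$-forest $F'$ satisfies $\pi(F')-\frac94c(F')\le\Phi$.*

In the other direction, we show that each active cluster $C$ contains a tree of profit at least $f(C)+\tau$. For the induction, we also allow the tree to be forced through given nodes. The price of a node is half its *lag* $\ell(v)=\tau-a(v)$.

**Lemma 7.** *At any moment, let $C$ be a cluster and let $q_1,\dots,q_k$ be a list of its nodes, with repetitions allowed. Assume $k\ge0$ if $C$ is active and $k\ge2$ if $C$ is inactive. Then the spanning tree of $C$ has a subtree $T$ that contains all $q_i$ and satisfies*
$$\pi(T)-c(T)\ \ge\ f(C)+\tau-\tfrac12\sum_{i=1}^k\ell(q_i).\tag{3}$$

Apply Lemma 7 with the empty list to the $g$ final active clusters. Inactive clusters have budget 0, so the output has profit at least $\Phi$. Together with Lemma 6, this proves (2).

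### 3.2. A fast implementation

All clocks in a cluster run or pause together, so the order of its alarms never changes. One meldable heap per cluster therefore handles each event in logarithmic time. Section A.2 gives the details.

## 4. Covering forests with the WGM

From now on, we use the edge costs
$$c(uv)=\frac1s+\frac{w(uv)}B.\tag{4}$$
If $B=0$, we delete the edges of positive weight and drop the second term.

The forest returned by Algorithm 1 may be too large for the RIP to apply to it directly, so we cut it up. Let $h=\lfloor g'/2\rfloor$, and call a member of the $(G,s,h,B)$-WGM a *piece*. The union of any two pieces is in the $(G,2s,g',2B)$-WGM.

**Lemma 8.** *The nodes of a $g$-forest $F$ can be covered by at most $2c(F)+3$ pieces.*

**Lemma 9.** *Let $X$ be as in Theorem 3, and let $\Delta$ be supported on a union of at most 20 pieces. Put*
$$z=(X^TX-I)\Delta+X^Te,\qquad \eta=\|\Delta\|/200+2\|e\|.$$
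*Then $0.9\|\Delta\|\le\|X\Delta\|\le1.1\|\Delta\|$. Moreover, $\|z_U\|^2\le k\eta^2$ for every set $U$ covered by $k$ pieces.*

## 5. Application in sparse recovery

> **Algorithm 2** FOREST-IHT$(y,X,G,s,g,B,t)$
>
> 1. Set $x\leftarrow0$.
> 2. Repeat $t$ times:
>    - Set $r\leftarrow y-Xx$, $\;b\leftarrow x+X^Tr$, and $\lambda\leftarrow\|r\|^2/100$.
>    - Compute the $g$-forest $F$ of Theorem 5 for edge costs $\lambda c$ and prizes $\pi(i)=b_i^2$.
>    - If $c(F)>5-g/s$, return $x$. Otherwise set $x\leftarrow b_F$.
> 3. Return $x$.

Each iteration either makes progress or shows that the error is already at the noise level.

**Lemma 10.** *Under the hypotheses of Theorem 3, every iteration satisfies the following.*

*(a) If $c(F)\le5-g/s$, then $\|\beta-b_F\|\le\frac12\|\beta-x\|+21\|e\|$.*

*(b) If $c(F)>5-g/s$, then $\|\beta-x\|\le180\|e\|$.*

One subroutine is enough because the prizes have the same coefficient on both sides of (2). The entries of $b$ outside the two forests then play no role, however large they are. A multiplicative tail guarantee loses this property.

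**Proof of Theorem 3.** If the algorithm stops early, part (b) gives the error bound. Otherwise, $t$ applications of part (a) give error at most $2^{-t}\|\beta\|+42\|e\|$.

The output is zero or is supported on a $g$-forest with $c(F)\le5-g/s$. By (4), this forest has weight at most $5B$ and at most $5s-g$ edges, hence at most $5s$ nodes. Each iteration uses two matrix-vector products and one call to Theorem 5, which gives the running time. ∎

For $e=0$ we can also recover $\beta$ exactly. Once $2^{-t}\|\beta\|$ is smaller than every nonzero $|\beta_i|$, the support of $\widehat\beta$ contains that of $\beta$. By Lemmas 8 and 9, $\beta$ is then the unique solution of $Xx=y$ on this support.

---

# Supplementary material

## A. Proofs for the forest algorithm

### A.1. Approximation guarantee

Suppose $i$ alarms of an edge $uv$ have rung at $u$ and $j$ have rung at $v$. While $u$ and $v$ are in different clusters, $i+j\le7$, and neither clock has passed its next alarm. When $uv$ is bought, $i+j=8$. Hence
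$$a(u)+a(v)\le\tfrac94\,c(uv)\quad\text{while $u,v$ are in different clusters},\tag{5}$$
$$a(u)+a(v)\ge2\,c(uv)\quad\text{when $uv$ is bought}.\tag{6}$$

**Proof of Lemma 6.** Consider the total budget of the clusters that meet $F'$. It starts at $\pi(F')$, and no event decreases it. Between events, it falls through the spending of the active clusters that meet $F'$.

At any time, at most $g$ of these clusters contain a whole tree of $F'$, so such clusters spend at most $g\tau$ in total. Each of the others contains exactly one endpoint of some edge $uv$ of $F'$, and the clock of that endpoint is running. Charge the cluster's spending to $uv$. The total charge to $uv$ is at most the growth of $a(u)+a(v)$ while $u$ and $v$ are separated, which (5) bounds by $\frac94c(uv)$. At the end, therefore,
$$\sum_C f(C)\ \ge\ \pi(F')-g\tau-\tfrac94c(F').\qquad∎$$

**Proof of Lemma 7.** We use induction along the process, for all admissible lists at once. Initially $C=\{v\}$, and $T=\{v\}$ gives equality in (3).

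*Time passes.* If $C$ is active, then $f(C)+\tau$ and all lags in $C$ are constant. If $C$ is inactive, the right side of (3) changes at rate $1-k/2\le0$. In both cases the same tree still works.

*A cluster is deactivated.* This only reduces the set of admissible lists.

*Two clusters merge.* Let $C=A\cup A'$ be formed by buying $uv$, where $u\in A$, $v\in A'$, and $A$ is active. If $A'$ is inactive and contains no $q_i$, then $f(C)=f(A)$, and the tree for $A$ works.

Otherwise, split the list between $A$ and $A'$. Append $u$ to the first part and $v$ to the second. Both lists are admissible, since the second has at least two entries if $A'$ is inactive. Join the two resulting trees by $uv$. The profit of the new tree is at least
$$f(C)+\tau-\tfrac12\sum_i\ell(q_i)+\Big[\tau-\tfrac12\ell(u)-\tfrac12\ell(v)-c(uv)\Big].$$
The bracket equals $\frac12(a(u)+a(v))-c(uv)$, which is nonnegative by (6). ∎

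### A.2. Running time

We track the clusters with union-find and keep the alarms of each cluster in a heap. Leftist heaps that store key differences support insertion, deletion of the minimum, melding, and adding a constant to all keys, each in at most logarithmic time (Tarjan, 1983, Chapter 3).

In an active cluster, the key of an alarm is the time at which it will be due if the cluster stays active. The cluster also stores its deactivation time $\tau+f(C)$. None of these values changes as time passes. When an inactive cluster is merged, we add the time since its deactivation to all its keys before melding. A global priority queue holds the next event of each active cluster. Each event thus takes $O(1)$ operations of cost $O(\log d)$.

For Step 3, root each spanning tree. The largest profit $p(v)$ of a subtree with top node $v$ satisfies
$$p(v)=\pi(v)+\sum_{u\text{ child of }v}\max\{0,\;p(u)-c(uv)\},$$
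so a best subtree can be found in linear time. The total time is $O((d+|E|)\log d)$.

This is the bound of Theorem 5 unless most nodes are isolated, and those can be handled in advance. At most $2|E|$ trees of a forest use non-isolated nodes. Hence some maximizer of the right side of (2) contains the $\max(0,g-2|E|)$ isolated nodes of largest prize, and contains no isolated node outside the $g$ largest. Using linear-time selection, we output the former, reduce $g$ accordingly, and discard the latter. At most $4|E|$ nodes remain for Algorithm 1. This completes the proof of Theorem 5. ∎

## B. Proofs for sparse recovery

**Proof of Lemma 8.** Walk around each tree of $F$, using every edge twice, and jump from each tree to the next. Give a step along $uv$ length $c(uv)$, and give a jump length $1/h$. The total length is at most
$$2c(F)+(g-1)/h\le2c(F)+2 .$$
Group the node visits by the integer part of the distance traveled so far. There are at most $2c(F)+3$ groups.

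The steps within a group have total length less than 1, and each has length at least $1/s$ because $h\le s$. So a group has at most $s$ nodes, fewer than $h$ jumps, and edges of total weight at most $B$. A spanning forest of its nodes and edges shows that it is a piece. ∎

**Proof of Lemma 9.** Let $M=X^TX-I$. By the RIP, the principal submatrix of $M$ on any union of two pieces has operator norm at most $\delta$. Write $\Delta=\sum_j\Delta_j$ as a sum of at most 20 vectors with disjoint supports, each within a piece. Then $\sum_j\|\Delta_j\|\le\sqrt{20}\,\|\Delta\|$, and
$$\big|\|X\Delta\|^2-\|\Delta\|^2\big|\le\sum_{i,j}|\Delta_i^TM\Delta_j|\le20\delta\|\Delta\|^2 .$$
This gives the first claim. For any piece $P$,
$$\|z_P\|\le\sum_j\|(M\Delta_j)_P\|+\|(X^Te)_P\|\le\delta\sqrt{20}\,\|\Delta\|+\sqrt{1+\delta}\,\|e\|\le\eta .$$
Squaring and summing over the pieces that cover $U$ gives the second claim. ∎

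**Proof of Lemma 10.** Let $F^*$ be a forest as in Definition 1 that contains the support of $\beta$. If it has more than $s-g$ edges, delete edges until $s-g$ remain. It is still a $g$-forest, and now $c(F^*)\le2-g/s$.

By Lemma 8, $F^*$ is covered by 7 pieces. The vector $x$ is zero or is supported on a $g$-forest of cost at most 5, so its support is covered by 13 pieces. Thus Lemma 9 applies to $\Delta=\beta-x$. In its notation, $r=X\Delta+e$ and $b=\beta+z$. In particular,
$$0.9\|\Delta\|-\|e\|\le\|r\|\le1.1\|\Delta\|+\|e\|.\tag{7}$$

Theorem 5 gives $\|b_F\|^2-\lambda c(F)\ge\|b_{F^*}\|^2-\frac94\lambda c(F^*)$. Cancel the entries in $F\cap F^*$, and use that $b=z$ outside $F^*$. We obtain
$$\|b_{F^*\setminus F}\|^2+\lambda c(F)\ \le\ \|z_F\|^2+\tfrac94\lambda c(F^*).\tag{8}$$

*(a)* Here $U=F\cup F^*$ is covered by 20 pieces, so $\|z_F\|\le\|z_U\|\le5\eta$. By (8),
$$\|b_{F^*\setminus F}\|\le5\eta+\sqrt{4.5\lambda}\le5\eta+0.3\|r\|.$$
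Since $b_F-\beta=z_U-b_{F^*\setminus F}$, inequality (7) yields
$$\|b_F-\beta\|\le10\eta+0.3\|r\|\le0.38\|\Delta\|+20.3\|e\|.$$

*(b)* Here $c(F)>5-g/s\ge\max\{4,\frac52c(F^*)\}$. So $F$ is covered by at most $2c(F)+3\le3c(F)$ pieces, and (8) gives
$$\lambda c(F)\le3c(F)\,\eta^2+\tfrac9{10}\lambda c(F).$$
Hence $\lambda\le30\eta^2$, and so $\|r\|\le55\eta=0.275\|\Delta\|+110\|e\|$. With (7) we get $0.625\|\Delta\|\le111\|e\|$, which implies $\|\Delta\|\le180\|e\|$. ∎

## C. Sample complexity

**Proof of Theorem 4.** We first count the supports in the $(G,s,g,B)$-WGM. Let $\rho=\max(1,\rho(G))$. Root the trees of a forest, order them by their roots, and traverse them depth first. The forest is determined by four records:

- The set of roots. There are at most $\sum_{j\le g}\binom dj\le(3d/g)^g$ choices.
- The string of moves "enter a node" and "leave a node", padded with the latter to length $2s$. There are at most $4^s$ choices.
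- The edge weights in order of discovery, padded with zeros to length $s$. There are at most $\binom{B+s}{s}$ choices.
- For each edge, its index among the edges of that weight at the parent. There are at most $\rho^s$ choices.

Apply this count to the $(G,2s,g',2B)$-WGM, which we call $\mathbb M$. Since $\binom{B+s}{s}\le(3(1+B/s))^s$, the quantity $s+\log|\mathbb M|$ is bounded by the right side of (1).

For $k\le n$ and $\theta>0$, all singular values of an $n\times k$ matrix with i.i.d. $N(0,1/n)$ entries lie within $\sqrt{k/n}+\theta$ of 1, except with probability at most $2\exp(-n\theta^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). Take $\theta=\delta/6$ and $n\ge72s/\delta^2$, and apply this bound to the columns indexed by each $S\in\mathbb M$. Except with probability $2|\mathbb M|\exp(-n\delta^2/72)$, all these singular values lie within $\delta/3$ of 1, and the model-RIP follows. The failure probability is $\exp(-\Omega(n))$ once $n$ is at least a sufficiently large constant times $s+\log|\mathbb M|$. ∎
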